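# The Signal Threshold for Variable Selection in High-Dimensional Time-Series Models with Martingale Difference Errors

Claude

*Autonomous unpublished manuscript*

JEL: C22.

Keywords: adaLASSO, sign consistency, beta-min condition, minimax lower bounds, martingale inequalities.

**Abstract:** We determine how large the coefficients of a sparse time-series regression must be for their signs to be recoverable. There are $T$ observations, $n$ candidate variables and at most $s$ relevant ones. The errors are martingale differences with bounded variance, and their products with the regressors have $m>2$ bounded moments. The design has bounded sample variances and a restricted eigenvalue bounded away from zero. No mixing is assumed. A screened and iterated adaptive LASSO, tuned with the parameters of this class, is sign consistent if the smallest non-zero coefficient $\delta$ is of larger order than
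$$\sqrt{\frac sT}+\sqrt{\frac{s^{1/(m-1)}\log n}{T}}+s^{(1/2-2/m)_+}\frac{(nT)^{1/m}}{T}.$$
If $s\log n=o(T)$ and $s\delta^2=O(1)$, every estimator that is sign consistent over the class needs this condition. We also find the threshold under exponential tails when $s\log(es)\log n=o(T)$.

## 1. Introduction

We consider variable selection in the framework of Medeiros and Mendes (2016), henceforth MM. Their main theorem asks little of the dynamics. The error $u_t$ is a martingale difference, the sample variances of the regressors $x_{it}$ are stable, and $\mathbb E|x_{it}u_t|^m$ is bounded. They show that the adaptive LASSO (adaLASSO) of Zou (2006) is sign consistent. Their conditions on the penalty and on the smallest non-zero coefficient $\delta$ together require
$$\delta\gg n^{1/m}\sqrt{s/T}.\tag{1}$$
For independent Gaussian data the benchmark is $\sqrt{\log n/T}$ (Wainwright 2009). We ask how much of this gap is unavoidable.

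There is a reason to expect the factor $n^{1/m}$ to be sharp. Averages of martingale differences with $m$ moments have large deviation probabilities of order $T^{-m/2}$, and this exponent is optimal (Lesigne and Volný 2001). The same factor appears in the LASSO penalty of Adamek et al. (2023), who allow near-epoch dependence.

Better dependence on $n$ has been obtained under further assumptions. Wu and Wu (2016), Han and Tsay (2020) and Chernozhukov et al. (2021) restrict functional dependence, and the sign consistency theorem of Han and Tsay still needs a signal of order at least $\sqrt{s\log n/T}$. Wang and Tsay (2023) use truncation under mixing. Nishiyama (2026) controls an envelope of the regressors, and Voltarelli and Oliveira (2026) use higher conditional moments of the error. We know of no matching upper and lower bounds under the conditions of MM.

We supply such bounds, with no logarithmic gap, when $s\log n=o(T)$ and $s\delta^2=O(1)$. They have three consequences.

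First, (1) can be improved by a polynomial factor without restricting memory. The threshold is logarithmic in $n$ for $n\le T^{m/2-1}$. A fixed signal can be found among $o(T^{m-1})$ candidates, whereas (1) allows $o(T^{m/2})$.

Second, two features of (1) cannot be removed by any method, robust or not. The signal must exceed $\sqrt{s/T}$, and the number of candidates must be polynomial in $T$.

Third, sparsity interacts with the tails. It multiplies $\log n$ by $s^{1/(m-1)}$. It also enlarges the Fuk–Nagaev term $(nT)^{1/m}/T$, but only when $m>4$.

The closest antecedents of the $\sqrt{s/T}$ bound concern regressions without selection. Khamaru et al. (2021) and Lin et al. (2023) show that adaptive data collection can inflate the standardized error of one coefficient by the square root of the dimension. Mikusheva and Sølvsten (2023) derive the feedback bias of least squares with many regressors. Our example is stationary, bounded and well conditioned.

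Our estimator uses multi-stage reweighting (Zhang 2013) with geometrically decreasing thresholds, as in Ndaoud (2020). Its new ingredients are a screening rule and the martingale inequality that justifies it.

Section 2 gives the assumptions and Section 3 the main results. Section 4 treats exponential tails. Section 5 defines the weights, Section 6 constructs the hard examples, and Section 7 concludes. The proofs are in the appendices.

## 2. Definition, Notation and Assumptions

We observe $(y_t,x_t)$, $t=1,\dots,T$, from
$$y_t=\theta_0'x_t+u_t,\qquad x_t\in\mathbb R^n.$$
The law of $z_t=(y_t,x_t',u_t)'$ and the numbers $n\ge2$, $1\le s\le n$ and $\delta>0$ may depend on $T$. In matrix form, $Y=X\theta_0+U$. Let $S$ be the support of $\theta_0$, and write
$$\widehat\Omega=X'X/T,\qquad \Omega=\mathbb E(x_tx_t'),\qquad |h|_X^2=h'\widehat\Omega h.$$
The letters $c$ and $C$ denote positive constants that do not depend on $T$. We abbreviate "with probability approaching one" to w.p.a.1.

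**Assumption (DGP).**

1. $\{z_t\}$ is weakly stationary with mean zero, and $\mathbb Eu_t^2\le C$.
2. $\mathbb E(u_t\mid\mathcal F_t)=0$, where $\mathcal F_t=\sigma\{x_t,z_{t-1},z_{t-2},\dots\}$.
3. $\max_i\widehat\Omega_{ii}\le2$ w.p.a.1.
4. For a fixed $m>2$, $\mathbb E|x_{it}u_t|^m\le C$ for all $i$ and $t$.

**Assumption (DESIGN).**

1. $|S|\le s$, and $|\theta_{0i}|\ge\delta$ for $i\in S$.
2. For a fixed $\phi\in(0,1/2]$, w.p.a.1, $|h|_X^2\ge\phi\|h_J\|_2^2$ for all $h$ and $J$ with $|J|\le s$ and $\|h_{J^c}\|_1\le3\|h_J\|_1$.

DGP follows the assumption of the same name in MM, with variances bounded uniformly in $T$. After normalization, part (3) is implied by their concentration condition. DESIGN(2) is the restricted eigenvalue condition of Bickel et al. (2009), which MM use to construct initial weights. Unlike MM, we keep $\phi$ fixed and treat $s$ as an upper bound, so $S$ may be empty.

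The models in our lower bounds have further properties, which give conditions DGP(3) and DESIGN(3) of MM with their $\phi_{\min}=1/4$.

**Assumption (STABLE).** The process is strictly stationary, DESIGN(2) holds with $\phi=1/2$, and the eigenvalues of $\Omega$ lie in $[0.81,1.21]$. Moreover, $\max_i|\widehat\Omega_{ii}-\Omega_{ii}|\to_p0$, and $\max_{i,j\in S}|\widehat\Omega_{ij}-\Omega_{ij}|\le1/(4s)$ w.p.a.1.

## 3. Main Results

Define
$$\Delta=\sqrt{\frac sT}+\sqrt{\frac{s^{1/(m-1)}\log n}{T}}+s^{(1/2-2/m)_+}\frac{(nT)^{1/m}}{T}.\tag{2}$$

**Theorem 1 (Lower bound).** *Suppose that $s\log n=o(T)$, that $s\delta^2=O(1)$, and that $\delta/\Delta$ does not tend to infinity. For every sequence of estimators $\widehat\theta$ there is a sequence of models satisfying DGP(1)–(4), DESIGN and STABLE such that*
$$\limsup_{T\to\infty}\Pr[\operatorname{sign}(\widehat\theta)\ne\operatorname{sign}(\theta_0)]\ge1/7.$$

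The first side condition is the usual sample size requirement for restricted eigenvalues. The second holds whenever $s$ well-conditioned regressors are relevant and $y_t$ has bounded variance.

**Theorem 2 (Attainment and oracle property).** *Assume DGP(1)–(4) and DESIGN, and let $\delta/\Delta\to\infty$. Then w.p.a.1 the estimator of Section 5 has the signs of $\theta_0$ and equals least squares on the relevant variables.*

For fixed $s$ and $\delta$, with $\log n=o(T)$, sign consistency over the class is therefore possible if and only if $n=o(T^{m-1})$.

The simulations of MM use coefficients of size $\delta=s^{-1/2}$. In that case, if $s^2+s^{m/(m-1)}\log n=o(T)$, the necessary and sufficient condition is
$$n=o\left(T^{m-1}s^{-\max\{m/2,\;m-2\}}\right).$$

The usual two-step procedure does not attain the threshold.

**Proposition 1.** *Let $s=1$, $\log n=o(T)$ and $\delta=O(\min\{1,(n^{1/(m-1)}/T)^{1/2}\})$. There are models satisfying DGP(1)–(4), DESIGN and STABLE for which the adaLASSO with LASSO initial estimates is not sign consistent, however its two penalties and its weight exponent are chosen.*

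If $n\to\infty$ and $n=o(T^{m-1})$, this range contains signals with $\delta/\Delta\to\infty$.

## 4. Exponentially Large Number of Covariates

MM also consider the following replacement for DGP(4).

**Assumption (DGP(5)).** For a fixed $b>0$, $\mathbb Ee^{b|x_{it}|}\le C$ and $\mathbb Ee^{b|u_t|}\le C$ for all $i$ and $t$.

Their Theorem 3 requires $\delta\gg(\log nT)^{5/2}\sqrt{s/T}$. Put
$$L_s=\log(e+\log s),\qquad \Delta_{\exp}=\sqrt{\frac{s+L_s^2\log n}{T}}.$$

**Theorem 3.** *Replace DGP(4) by DGP(5).*

*(a) If $\delta/\Delta_{\exp}\to\infty$, the conclusion of Theorem 2 holds under DGP(1)–(3), DGP(5) and DESIGN.*

*(b) If $s\log(es)\log n=o(T)$ and $\delta/\Delta_{\exp}$ does not tend to infinity, the conclusion of Theorem 1 holds.*

For fixed $s$ and $\delta$, the requirement $\log n=o(T^{1/5})$ thus becomes $\log n=o(T)$. Part (b) shows that the iterated logarithm of $s$ cannot be dropped.

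## 5. Choice of Weights

For $d\in\mathbb R^T$ and $v>0$, let
$$\rho_v(d)=\min\{\|d-a\|_1:\ \|a\|_2^2\le v\}.$$
A minimizer is obtained by clipping the entries of $d$ at a common level. The function $\rho_v$ is 1-Lipschitz in the $\ell_1$ norm.

We screen with $\rho_v$ for the following reason. The products $x_{it}u_t$ of a relevant variable have small $\ell_2$ norm, because only $s$ such variables exist. Replacing errors by residuals may inflate that norm, but the change is controlled in $\ell_1$.

Set $g=\delta/\Delta$ and
$$v=\frac{\delta^2}{g\log n},\qquad \epsilon=\frac{\phi^2}{2000},\qquad \lambda(r)=\max\left\{\frac{\epsilon r}{\sqrt s},\frac{\epsilon^2\delta}{2}\right\}.$$
Start from $\tilde\theta=0$ and $r=r_0=\|Y\|_2+\sqrt T$. While $r\ge\delta/2$, repeat these steps.

1. Retain the variables in
$$\mathcal K=\left\{i:\ \rho_v\left(\big(x_{it}(y_t-\tilde\theta'x_t)/T\big)_{t\le T}\right)\le2r\right\}.\tag{3}$$
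2. With weights $w_i=1\{|\tilde\theta_i|\le\lambda(r)/\epsilon^2\}$, minimize
$$\frac1{2T}\|Y-X\theta\|_2^2+\lambda(r)\sum_iw_i|\theta_i|\tag{4}$$
over vectors supported in $\mathcal K$.
3. Replace $\tilde\theta$ by a minimizer and $r$ by $r/2$.

The estimator $\widehat\theta$ is least squares on the final set $\{i:|\tilde\theta_i|>\delta/2\}$. The number of convex programs is logarithmic in $r_0/\delta$.

Under DGP(5), take $g=\delta/\Delta_{\exp}$ and replace (3) by
$$\mathcal K=\Big\{i:\ T^{-1}\sum_tx_{it}^4\le g\log^4(es)\Big\}.\tag{5}$$

## 6. Examples

Each term of (2) comes from one example. In all three, time is divided into cycles of $T$ dates. The cycles are independent and identically distributed given a latent index $G$, which is drawn once if it is used. We shift the calendar by a uniform draw from $\{0,\dots,T-1\}$ and multiply each $z_t$ by an independent random sign. The resulting process is strictly stationary with mean zero, and the sample contains every position of the cycle once.

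Let $O_\ell$ be the $\ell\times\ell$ orthogonal discrete cosine matrix, whose entries are at most $\sqrt{2/\ell}$ in absolute value. On a set of $\ell$ dates we use two kinds of regressors:

- *Cosine variables* are distinct columns of $\sqrt T\,O_\ell$.
- *Coin variables* have independent, equally likely entries $\pm\sqrt{T/\ell}$.

Unless specified otherwise, regressors are zero and errors are independent $N(0,1)$ draws. Throughout, $\eta=1/10$.

### 6.1. Feedback

Split the cycle into consecutive runs $D_1,D_2,D_3$ with $|D_1|=|D_2|=\ell=\lfloor T/3\rfloor$. Variables $j<s$ are cosine variables on $D_1$, and variables $j>s$ are irrelevant coin variables on $D_3$. Set
$$\gamma=\frac1{4\sqrt T},\qquad \delta_1=\eta\gamma(1-\kappa)\sqrt s,\qquad \beta_*=\delta_1+\gamma,$$
where $\kappa=\mathbb E\tanh^2Z<1/2$ for $Z\sim N(1/16,1/16)$.

For $\omega\in\{\pm1\}^{s-1}$, let $\theta_{0j}=\beta_*+\gamma\omega_j$, $j<s$. On $D_2$, let
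$$x_{st}=\sqrt{T/\ell},\qquad x_{jt}=\eta\,\tilde\omega_j\,x_{st}/\sqrt s\quad(j<s).$$

*Null models.* Here $\theta_{0s}=0$. In each cycle the $\tilde\omega_j$ are conditionally independent signs with means $\tanh(T\gamma\zeta_j)$, where
$$\zeta_j=T^{-1}\sum_{t\in D_1}x_{jt}y_t-\beta_*.$$

*Alternative models.* Here $\theta_{0s}=-\delta_1$ and $\tilde\omega=\omega$.

Under the null, the design responds to a posterior draw of $\omega$, as in Thompson (1933). Under the alternative, it contains the true $\omega$.

### 6.2. A volatile episode

Let $n\ge4s^2$ and form $s$ groups of $p=\lfloor n/s\rfloor$ variables. For parameters $\sigma$ and $\ell$ to be chosen, one variable in each group has coefficient
$$\delta_2=\sigma\sqrt{\frac{\log p}{4T}}.$$
Let $G$ be a uniformly chosen group. Split the cycle into $D_1,D_2,D_3$ with $|D_1|=\ell$ and $|D_2|=\lfloor T/3\rfloor$.

Group $G$ consists of coin variables on $D_1$. The relevant variables of the other groups are cosine variables on $D_2$. All remaining variables are coin variables on $D_3$. On $D_1$, the response takes the values $\pm\sigma$ with conditional mean $\theta_0'x_t$. This is possible when $4\ell\ge\log p$.

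With $C_0\ge1$ from Lemma 1, we choose
$$\ell=\left\lceil\max\left\{\frac{T}{4s^{1/(m-1)}},\,C_0s\log n\right\}\right\rceil,\quad \sigma=\sqrt{T/\ell}\qquad\text{under DGP(4)},\tag{6}$$
$$\ell=\left\lceil\frac{T}{4\log(es)}\right\rceil,\quad \sigma=\log(T/\ell)\qquad\text{under DGP(5)}.\tag{7}$$

### 6.3. Outliers that imitate a signal

From a vector $\omega$ of $N$ signs we build a $q\times q$ matrix $H$ and a vector $\beta$ in one of two ways.

*(a)* Take $q=N=1$, $H=1$ and $\beta=\omega$.

*(b)* If $s\to\infty$, take $N=\lfloor s/2\rfloor$ and $q=2N$. Put $\psi=O_N'\omega$ and $\chi_j=\eta1\{|\psi_j|<\eta/2\}$, and let
$$\beta=\frac1{\sqrt2}\begin{pmatrix}\psi+\chi\\ \psi-\chi\end{pmatrix},\qquad H=\frac1{\sqrt2}\begin{pmatrix}O_N&O_N\\ I-\chi\psi'/N&-I-\chi\psi'/N\end{pmatrix}.$$
Since $\|\psi\|_2^2=N$, we have $H\beta=(\omega',0')'$.

In both cases $\min_i|\beta_i|\ge1/30$. Set
$$\mu=\min\left\{N^{1/2-2/m}\frac{(nT)^{1/m}}T,\ N^{-1/2}\right\},\qquad \delta_3=\mu/30.$$
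Form $p=\lfloor n/q\rfloor$ groups of $q$ variables. On the first $q$ dates of the cycle, group $G$ has design matrix $\sqrt T H$ and the response vector is $\sqrt T\mu H\beta$. All other variables are coin variables on the remaining dates.

*Null model.* Here $\theta_0=0$, $G$ is uniform, and $\omega$ is drawn uniformly in each cycle.

*Alternative models.* Here $(G,\omega)$ is fixed, and $\theta_0$ equals $\mu\beta$ on group $G$ and zero elsewhere. The errors on the first $q$ dates are zero.

## 7. Conclusion

Within the stated ranges, $\Delta$ and $\Delta_{\exp}$ are the signal thresholds under the two tail conditions of MM. The lower bounds are worst-case statements. Their processes have memory at least as long as the sample and need not be ergodic, and the errors of Section 6.3 need not have a uniformly bounded moment above the second. We do not claim that these processes satisfy the entrywise bound on the full Gram matrix in Lemma 1 of MM. Smaller thresholds may hold under such added restrictions. We also leave open how to tune the estimator without knowing $s$, $\delta$, $m$ and $\phi$.

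## Appendix A. Satisfying Assumptions

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Suppose that w.p.a.1 $\widehat\Omega$ is block diagonal, up to a permutation, with at most three blocks. Suppose each block either has eigenvalues in $[0.81,1.21]$ or comes from coin variables on $\ell\ge C_0s\log n$ dates, with $\ell\to\infty$. Then DESIGN(2) holds with $\phi=1/2$.*

*Proof.* Consider an $\ell\times p$ matrix with independent symmetric entries $\pm\ell^{-1/2}$. If $\ell\ge Ck\log(ep/k)$, then with probability at least $1-2e^{-c\ell}$ it changes the squared norm of every $k$-sparse vector by a factor in $[3/4,5/4]$ (Baraniuk et al. 2008, Theorem 5.2). Hence, w.p.a.1, $|h|_X^2/\|h\|_2^2\in[3/4,5/4]$ for all non-zero $1001s$-sparse $h$.

For $h$ and $J$ as in DESIGN(2), split $J^c$ into sets of size $1000s$ in decreasing order of $|h_i|$. Joining the first set to $J$ and using the triangle inequality gives
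$$|h|_X\ge\sqrt{3/4}\,\|h_J\|_2-\sqrt{5/4}\,\frac{\|h_{J^c}\|_1}{\sqrt{1000s}}\ge\frac34\|h_J\|_2.\qquad\square$$

We now check the examples for large $T$, under the side conditions of Theorem 1 or Theorem 3(b). Marginal expectations are averages over one cycle. DGP(2) holds by construction, even if $G$, the shift and the signs are added to $\mathcal F_t$. Variables that live on disjoint dates are orthogonal, so Lemma 1 applies once the non-coin blocks are checked. All bounds are uniform over each family of models.

**Section 6.1.** The regressors are bounded and the errors are standard normal, so DGP(4) and DGP(5) hold. The first $s$ columns of $X/\sqrt T$ differ from orthonormal columns by a matrix of Frobenius norm at most $\eta$. Their Gram matrix therefore has eigenvalues in $[0.81,1.21]$. Its diagonal is deterministic. Under the alternative the whole block is deterministic. Under the null, its entries indexed by $S$ are within $2\eta^2/s$ of their means.

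**Section 6.2.** Both (6) and (7) give $C_0s\log n\le\ell\le T/3$ and $\ell\to\infty$. We have $\Omega=I$, $\widehat\Omega_{SS}=I$ and $\widehat\Omega_{ii}=1$. On $D_1$, $|u_t|\le2\sigma$, and a given variable belongs to group $G$ with probability at most $1/s$. Under (6),
$$\mathbb Eu_t^2\le5,\qquad \mathbb E|x_{it}u_t|^m\le C+2^m(T/\ell)^{m-1}/s\le C.$$
Under (7),
$$\mathbb Ee^{|u_t|/2}\le C+(\ell/T)e^\sigma\le C,\qquad \mathbb Ee^{|x_{it}|/2}\le C+s^{-1}e^{\sqrt{\log(es)}}\le C.$$

**Section 6.3.** With probability at least $1-q/T\to1$, the $q$ special dates in the sample belong to one cycle. In case (b), $H$ is an orthogonal matrix plus a perturbation of norm $\|\chi\|_2\|\psi\|_2/N\le\eta$. Its column norms are within $\eta\|\psi\|_\infty/\sqrt N$ of one, and $\mathbb E\|\psi\|_\infty\le\sqrt{2\log(2N)}$ under the null. Under an alternative, $H$ is deterministic. Thus STABLE holds.

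The moment bounds are immediate under an alternative. Under the null, $\mathbb Eu_t^2\le1+N\mu^2\le2$. The first $N$ rows of $H$ have entries bounded by $N^{-1/2}$, and the errors in the other rows vanish. Since $p\ge n/(4N)$,
$$\mathbb E|x_{it}u_t|^m\le C+\frac{N}{pT}\left(\frac{T\mu}{\sqrt N}\right)^m\le C+4.$$

## Appendix B. Proofs

### B.1. Lower bounds

**Lemma 2.** *For large $T$, in each of the three families of Section 6, every estimator gets the signs wrong with probability at least $1/7$ under some member.*

*Proof.* We may reveal the shift and the random signs to the estimator, and undo the signs.

*Section 6.1.* Give $\omega$ the uniform prior under both hypotheses. Given $\omega$, the $\zeta_j$ are independent $N(\gamma\omega_j,1/T)$, and they are sufficient for the data on $D_1$. Under the null, $\tilde\omega$ is therefore a posterior draw. Hence $\tilde\omega$ and the data on $D_1$ have the same joint law under the two mixtures. Couple them to be equal.

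Given these quantities and the null value of $\omega$, the responses on $D_2$ are Gaussian with identity covariance under both hypotheses. Their mean vectors are at Euclidean distance
$$\eta\gamma\sqrt{T/s}\;\big|\omega'\tilde\omega-\kappa(s-1)+1-\kappa\big|.$$
Under the null the products $\omega_j\tilde\omega_j$ are independent signs with mean $\kappa$, so the last factor has second moment at most $s$. The total variation distance between the Gaussians is at most half the distance between their means. The two mixtures on $D_1\cup D_2$ are thus within $\eta\gamma\sqrt T/2=1/80$.

With probability at least $1/3$ the sample starts in $D_3$. It then consists of $D_1\cup D_2$ from a single cycle and of uninformative dates. The average error probability is at least $\frac13\cdot\frac12\cdot\frac{79}{80}>\frac17$.

*Section 6.2.* Choose the relevant variable uniformly and independently in each group. Reveal $G$ and the relevant variables of the other groups. Only $D_1$ is informative about the remaining index.

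Compare each of the $p$ possible laws with the law in which $y_t/\sigma$ is an independent fair sign on $D_1$. The Kullback–Leibler divergence per date is at most the chi-square divergence, which is $\delta_2^2T/(\ell\sigma^2)$. The total is at most $(\log p)/4$. Since $p\ge4$, Fano's inequality gives an error probability of at least $1-1/4-\log2/\log p\ge1/4$.

*Section 6.3.* Mix the alternatives uniformly over $(G,\omega)$. When the special dates belong to one cycle, this mixture has exactly the null law. The average error probability is at least $(1-q/T)/2$. $\square$

**Proof of Theorem 1.** Along a subsequence, $\delta$ is bounded by a constant times one of the terms of (2). We show that $\delta=O(\delta_j)$ for one of the examples, passing to further subsequences as needed.

For the first term, use $\delta_1\ge\sqrt{s/T}/80$. This also covers the second term when $n<4s^2$, since then $s^{1/(m-1)}\log n\le Cs$.

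For the second term with $n\ge4s^2$, we have $p\ge\sqrt n$. Then (6) gives
$$\delta_2^2=\frac{\log p}{4\ell}\ge c\min\left\{\frac{s^{1/(m-1)}\log n}T,\frac1s\right\}\ge c\,\delta^2.$$

For the third term, use Section 6.3(a) if $m\le4$ or $s$ is bounded. Use Section 6.3(b) if $m>4$ and $s\to\infty$. Because $s\delta^2=O(1)$, we have $\delta=O(\delta_3)$ in both cases.

Multiply $y_t$, $u_t$ and $\theta_0$ by the bounded factor $\delta/\delta_j$. This gives DESIGN(1) and preserves the other assumptions. For each $T$ in the subsequence, choose the model provided by Lemma 2. For other $T$, take $\theta_0=0$ with coin variables on all dates. $\square$

**Proof of Proposition 1.** Use the construction of Section 6 with $|D_1|=\ell=\lceil T/(4n^{1/(m-1)})\rceil$ and $|D_2|=\lfloor T/3\rfloor$. Variable 1 is a cosine variable on $D_2$ with coefficient $\delta$. Draw $G$ uniformly from $\{2,\dots,n\}$. On $D_1$, let $x_{Gt}=\sqrt{T/\ell}$ and let the errors be independent $N(0,T/\ell)$. The other variables are coin variables on $D_3$.

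Then $\mathbb Eu_t^2\le2$ and $\mathbb E|x_{it}u_t|^m\le C+C(T/\ell)^{m-1}/(n-1)\le C$. STABLE follows as in Appendix A.

Columns $X_1$ and $X_G$ have equal norms, and each is orthogonal to all other columns. In these two coordinates both steps reduce to soft thresholding. If $|X_G'Y|>|X_1'Y|$, variable $G$ receives a weight no larger than that of variable 1, so it is selected whenever variable 1 is.

Finally, $X_G'Y/T\sim N(0,1/\ell)$ and $X_1'Y/T\sim N(\delta,1/T)$ are independent, and $\delta=O(\ell^{-1/2})$. The probability of this event is therefore bounded away from zero. $\square$

### B.2. One step of the algorithm

This subsection is deterministic, and we assume the inequalities in DGP(3) and DESIGN(2). Put $K=6/\phi$, $\xi=X'U/T$ and $\|h\|_*=\max\{\|h\|_2,|h|_X\}$.

**Lemma 3.** *For any $h$, let $\Gamma=(\|h_{S^c}\|_1-2\|h_S\|_1)_+$. Then $\|h\|_2\le K(|h|_X+\Gamma/\sqrt s)$.*

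*Proof.* We use Maurey's sampling argument, as in Oliveira (2016). For $h\neq0$, draw $s$ independent indices with probabilities $|h_i|/\|h\|_1$. Let $\bar h$ be $\|h\|_1/s$ times the sum of the corresponding unit vectors, each carrying the sign of $h_i$. Then $\bar h$ is $s$-sparse and has mean $h$, so
$$\phi\|h\|_2^2\le\phi\,\mathbb E\|\bar h\|_2^2\le\mathbb E|\bar h|_X^2\le|h|_X^2+2\|h\|_1^2/s.$$
If $\Gamma\le\|h_S\|_1$, DESIGN(2) gives $\|h\|_1\le4\sqrt{s/\phi}\,|h|_X$. Otherwise $\|h\|_1\le4\Gamma$. Substituting either bound proves the claim. $\square$

**Lemma 4.** *Suppose that $\|\tilde\theta-\theta_0\|_*\le r$, that $S\subseteq\mathcal K$, and that*
$$\sum_{i\in S}\xi_i^2+\sum_{i\in\mathcal K\setminus S}\big(|\xi_i|-\lambda(r)/2\big)_+^2\le\epsilon^4r^2.\tag{8}$$
*Then every minimizer $\theta_0+h$ of (4) satisfies $\|h\|_*\le r/2$.*

*Proof.* Write $\lambda=\lambda(r)$ and $B=\{i:w_i=0\}$. Each coordinate in $B\setminus S$ has initial error above $\lambda/\epsilon^2$, so $\lambda|B\setminus S|^{1/2}\le\epsilon^2r$.

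Also $\lambda|S\setminus B|^{1/2}\le\epsilon r$. This is immediate if $\lambda=\epsilon r/\sqrt s$. Otherwise $\lambda/\epsilon^2=\delta/2$, and each coordinate in $S\setminus B$ has initial error at least $\lambda/\epsilon^2$.

By (8), $\xi'h\le\epsilon^2r\|h\|_2+(\lambda/2)\|h_{S^c}\|_1$. Comparing (4) at $\theta_0+h$ and at $\theta_0$ gives
$$\begin{aligned}|h|_X^2+\lambda\|h_{S^c}\|_1&\le2\epsilon^2r\|h\|_2+2\lambda\|h_{B\setminus S}\|_1+2\lambda\|h_{S\setminus B}\|_1\\&\le4\epsilon^2r\|h\|_2+2\lambda\|h_{S\setminus B}\|_1.\end{aligned}$$
Since $\lambda\ge\epsilon r/\sqrt s$, it follows that $\Gamma\le4\epsilon\sqrt s\|h\|_2$. Lemma 3 and $4K\epsilon\le1/2$ then give $\|h\|_2\le2K|h|_X$.

The display also gives $|h|_X^2\le6\epsilon r\|h\|_2$. Hence $\|h\|_*\le24K^2\epsilon r\le r/2$. $\square$

### B.3. Proof of Theorem 2

Let $d_i=(x_{it}u_t/T)_{t\le T}$, a martingale difference sequence with sum $\xi_i$. Put $a=(nT)^{1/m}/T$, so that $\sum_i\mathbb E\|d_i\|_m^m\le Ca^m$. We work on the events in DGP(3) and DESIGN(2).

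*Step 1: relevant variables.* Orthogonality of martingale differences gives
$$\sum_{i\in S}\xi_i^2=O_p(s/T)=o_p(\delta^2).\tag{9}$$
By Hölder's inequality, every vector $d$ satisfies
$$\|d\|_2^{2m-2}\le\|d\|_1^{m-2}\|d\|_m^m.\tag{10}$$
We have $\max_i\|d_i\|_1\le\sqrt{2/T}\,\|U\|_2=O_p(1)$ and $\sum_{i\in S}\|d_i\|_m^m=O_p(sT^{1-m})$. Therefore
$$\max_{i\in S}\|d_i\|_2^2=O_p(s^{1/(m-1)}/T).$$
Since $v\ge g\,s^{1/(m-1)}/T$, w.p.a.1 $\rho_v(d_i)=0$ for all $i\in S$.

If $\|\tilde\theta-\theta_0\|_*\le r$, the Cauchy–Schwarz inequality shows that the vector in (3) is within $\sqrt2\,r$ of $d_i$ in $\ell_1$. Consequently
$$S\subseteq\mathcal K\subseteq\{i:\rho_v(d_i)\le4r\}.\tag{11}$$

*Step 2: retained variables.* We show that
$$\sup_{r\ge\delta/2}\ r^{-2}\sum_{i:\,\rho_v(d_i)\le4r}\big(|\xi_i|-\lambda(r)/2\big)_+^2\to_p0.\tag{12}$$
Write $\xi_i=\xi_i^{(1)}+\xi_i^{(2)}$ as in Lemma 5 of Appendix C. It suffices to treat each part with threshold $\lambda/4$, where $\lambda=\lambda(r)$.

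Let $z=\epsilon^2\delta/8\le\lambda/4$. Integrating Lemma 5(a) gives
$$\mathbb E\sum_i(\xi_i^{(1)})^21\{|\xi_i^{(1)}|>z\}\le Cn(z^2+v)e^{-cz^2/v}+Ca^mz^{2-m}.$$
This is $o(\delta^2)$, because $z^2/v$ is a constant multiple of $g\log n$ and $a=o(\delta)$.

By Lemma 5(b),
$$\Psi:=\sum_i\frac{|\xi_i^{(2)}|^{2m-2}}{(|\xi_i^{(2)}|+\rho_v(d_i))^{m-2}}=O_p(a^m).$$
For $r\ge\delta/2$ we have $1\le r/\lambda\le\sqrt s/\epsilon$. Summing over those $i$ with $\rho_v(d_i)\le4r$ and $|\xi_i^{(2)}|>\lambda/4$,
$$\begin{aligned}r^{-2}\sum(\xi_i^{(2)})^2&\le r^{-2}\left(\frac4\lambda+\frac{64r}{\lambda^2}\right)^{m-2}\Psi\\&\le C\left(\frac r\lambda\right)^{m-4}\frac{\Psi}{\lambda^m}\le Cs^{(m/2-2)_+}\frac{\Psi}{\delta^m}.\end{aligned}$$
The last expression does not depend on $r$, and it is $o_p(1)$ by (2). This proves (12).

*Step 3: iteration.* At the start, w.p.a.1,
$$\|\theta_0\|_*\le(\|Y\|_2+\|U\|_2)/\sqrt{\phi T}\le r_0.$$
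By (9), (11) and (12), there is a single event of probability approaching one on which Lemma 4 applies at every iteration. The final iterate has error below $\delta/2$, so thresholding recovers $S$. Least squares on $S$ has error at most $\|\xi_S\|_2/\phi=o_p(\delta)$, so its signs are correct. $\square$

### B.4. Proof of Theorem 3

(a) Equation (9) and Step 3 remain valid. It suffices to show that the set (5) contains $S$ w.p.a.1 and that $\max_{i\in\mathcal K}|\xi_i|=o_p(\delta)$. We use the bound
$$x^41\{|x|>k\}\le Ce^{-bk/2}e^{b|x|}.\tag{13}$$
Taking $k=2\log(es)/b$ gives $\max_{i\in S}T^{-1}\sum_tx_{it}^4=O_p(\log^4(es))$. Hence $S\subseteq\mathcal K$ w.p.a.1.

Now let $k=8L_s/b$ and $\pi_t=u_t^2+\mathbb E(u_t^2\mid\mathcal F_t)$. Jensen's inequality and (13) give $\mathbb E(\pi_t-2k^2)_+^2\le C\log^{-4}(es)$. By Cauchy–Schwarz,
$$\max_{i\in\mathcal K}\frac1T\sum_tx_{it}^2\pi_t\le4k^2+\left\{\frac{g\log^4(es)}T\sum_t(\pi_t-2k^2)_+^2\right\}^{1/2}=O(L_s^2)+O_p(\sqrt g).$$
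This is at most $gL_s^2$ w.p.a.1.

A square-integrable martingale $Z$ starting at zero satisfies
$$\Pr\big(|Z_T|\ge x,\ [Z]_T+\langle Z\rangle_T\le y\big)\le2e^{-x^2/(2y)},$$
where $[Z]$ and $\langle Z\rangle$ are its realized and predictable quadratic variations (Bercu and Touati 2008, Theorem 2.1). Since $T\delta^2\ge g^2L_s^2\log n$, for every fixed $c>0$,
$$\Pr\Big(\max_{i\in\mathcal K}|\xi_i|\ge c\delta\Big)\le o(1)+2n^{1-c^2g/2}\to0.$$

(b) Argue as for Theorem 1. Section 6.1 covers $\delta=O(\sqrt{s/T})$, which includes the case $n<4s^2$. Otherwise use Section 6.2 with (7). For large $T$ we have $T/\ell\ge3\log(es)$, so $\sigma\ge L_s$ and $\delta_2\ge cL_s\sqrt{\log n/T}$. $\square$

## Appendix C. Auxiliary Lemma

Part (a) below is an inequality of Fuk–Nagaev type. The usual martingale versions restrict conditional moments (Fuk 1973, Fan et al. 2017), whereas here only unconditional moments enter. Part (b) controls the martingale after its realized variation has become large. The proofs use the good-$\lambda$ and special-function methods of Burkholder (1973, 1984). Splitting a sequence into $\ell_1$ and $\ell_2$ parts is familiar from Montgomery-Smith (1990).

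**Lemma 5.** *Let $m>2$ and $v>0$. Let $d=(d_1,\dots,d_T)$ be martingale differences with $M=\sum_t\mathbb E|d_t|^m<\infty$. Then $\sum_td_t=\xi^{(1)}+\xi^{(2)}$, where*
$$\text{(a)}\qquad\Pr(|\xi^{(1)}|\ge x)\le Ce^{-cx^2/v}+CMx^{-m}\quad\text{for all }x>0,$$
$$\text{(b)}\qquad\mathbb E\,\frac{|\xi^{(2)}|^{2m-2}}{(|\xi^{(2)}|+\rho_v(d))^{m-2}}\le CM.$$
*The constants depend only on $m$, and $0/0=0$.*

*Proof.* Let $Z_t=\sum_{j\le t}d_j$, $V_t=\sum_{j\le t}d_j^2$ and $d^*=\max_t|d_t|$. Let $\nu$ be the first $t$ with $V_t>4v$, or $T+1$ if there is none. Define
$$\xi^{(1)}=Z_{\nu\wedge T},\qquad \xi^{(2)}=Z_T-Z_{\nu\wedge T}.$$

**Part (a).** Put $W=\max_{t<\nu}|Z_t|$ and $P(x)=\Pr(W\ge x)$. Since $|\xi^{(1)}|\le W+d^*$ and $\mathbb E(d^*)^m\le M$, it suffices to bound $P$.

For all real $y$, $e^{y-y^2}\le1+y+2^m|y|^m$. With $Q_t=\sum_{j\le t}\mathbb E_{j-1}|d_j|^m$, the two processes
$$\exp\{\pm\lambda Z_t-\lambda^2V_t-(2\lambda)^mQ_t\}$$
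are therefore supermartingales. Take $\lambda=x/(16v)$. If $W\ge x$ and $(2\lambda)^mQ_T\le\lambda x/4$, one of them reaches $e^{\lambda x/2}$. The maximal inequality and Markov's inequality give
$$P(x)\le2e^{-x^2/(32v)}+C(x^2/v)^{m-1}Mx^{-m}.\tag{14}$$

To remove the factor $(x^2/v)^{m-1}$, let $\tau$ be the first time that $|Z_t|\ge x$, so that $\Pr(\tau<\nu)=P(x)$. If $W\ge3x$ and $d^*\le x$, the martingale with differences $d_t1\{\tau<t\le\nu\}$ reaches $x$ in absolute value. Its quadratic variation is at most $(4v+(d^*)^2)1\{\tau<\nu\}$. The Burkholder–Davis–Gundy inequality yields
$$P(3x)\le C(v/x^2)^{m/2}P(x)+CMx^{-m}.$$
For $x^2\ge v$, applying this twice and then using (14) gives
$$P(9x)\le C(v/x^2)^mP(x)+CMx^{-m}\le Ce^{-x^2/(32v)}+CMx^{-m}.$$
For $x^2<v$ the final bound holds after enlarging $C$.

**Part (b).** For $x\in\mathbb R$ and $A\ge0$, write $R=\sqrt{v+x^2}$ and
$$F(x,A)=\frac{R^{2m-2}}{(A+R)^{m-2}}.$$
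We claim that there is a constant $C_1$ such that, for every real $y$,
$$F(x+y,A+\alpha)\le F(x,A)+F_x(x,A)\,y+C|y|^m,\tag{15}$$
where
$$\alpha=\alpha(x,A,y)=\min\{|y|,\ C_1y^2(A+R)/R^2\}.$$
Direct calculation gives
$$F\le R^m,\qquad |F_x|\le CF/R,\qquad |F_{xx}|\le CF/R^2,\qquad F_A=-(m-2)F/(A+R).$$

If $|y|\ge R/2$, the left side of (15) and $|F_xy|$ are both at most $C|y|^m$, so (15) holds.

If $|y|<R/2$, then $R$, $A+R$ and $F$ change by bounded factors on $[x-|y|,x+|y|]\times[A,A+|y|]$. Applying the mean value theorem in $A$ and then Taylor's theorem in $x$,
$$F(x+y,A+\alpha)-F-F_xy\le C_2\frac{Fy^2}{R^2}-c_2\frac{F\alpha}{A+R},$$
with $C_2$ and $c_2$ depending only on $m$. Choose $C_1=C_2/c_2$. If $\alpha$ equals the second term of the minimum, the right side is zero. Otherwise $R^2/(A+R)<C_1|y|$, and
$$\frac{Fy^2}{R^2}=\left(\frac{R^2}{A+R}\right)^{m-2}y^2\le C|y|^m.$$
This proves (15).

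If $\nu>T$, then $\xi^{(2)}=0$. On $\{\nu\le T\}$, put $A_\nu=\rho_v(d_1,\dots,d_\nu)$. The remainder left by clipping $(d_1,\dots,d_\nu)$ has $\ell_1$ norm $A_\nu$. Its $\ell_2$ norm is at least $\sqrt{V_\nu}-\sqrt v\ge\sqrt v$, and its entries are bounded by the $|d_t|$. By (10),
$$\sqrt v\le A_\nu\le\rho_v(d),\qquad F(0,A_\nu)\le\frac{v^{m-1}}{A_\nu^{m-2}}\le\sum_{t\le\nu}|d_t|^m.$$
For $t>\nu$, define $A_t=A_{t-1}+\alpha(Z_{t-1}-Z_\nu,A_{t-1},d_t)$, and sum (15) over these dates. The linear terms are martingale differences, and they are integrable because $|F_x|\le CR^{m-1}$. Thus
$$\mathbb E\big[F(\xi^{(2)},A_T)1\{\nu\le T\}\big]\le CM.\tag{16}$$

It remains to bound $A_T$ path by path. Write $d=a+f$ with $\|a\|_2^2\le v$ and $\|f\|_1=\rho_v(d)$. At each date, $|d_t|\le2|a_t|$ or $|d_t|\le2|f_t|$. Since $(A+R)/R^2\le(A+\sqrt v)/v$,
$$A_t+\sqrt v\le(1+4C_1a_t^2/v)(A_{t-1}+\sqrt v)+2|f_t|.$$
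Iterating,
$$A_T+\sqrt v\le e^{4C_1}\big(A_\nu+\sqrt v+2\rho_v(d)\big)\le C\rho_v(d).$$
Hence $F(\xi^{(2)},A_T)$ is at least a constant times the ratio in (b), and (16) completes the proof. $\square$
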